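# The Distribution-Free Cost of Masking Robustness for Multivariate Outlier Identifiers, and a Robust Löwner–John Ellipsoid

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the false positive rate of an outlier identifier in $\mathbb R^d$ can be, *over all distributions*, if the identifier must resist masking *at every sample*. The requirement is that, after $k$ of $N$ observations are replaced, it still flags every point lying at least $C$ half-ranges from the midrange of some projection of the clean sample. For $C^2>d+1$, we show that the minimax false positive rate is at most

$$\frac{(d+1)(C^2-1)}{C^2-d-1}\cdot\frac{k+1}{N+1}.$$

As $N\to\infty$ with $k/N\to\varepsilon$, this bound, truncated at 1, is exact for two infinite families of pairs $(d,C)$. It is asymptotically exact as $d\to\infty$ with $C=t\sqrt d$, for every fixed $t>1$. The competing identifiers may have contours of any shape, yet in large samples the bound is achieved by a Mahalanobis distance rule. This rule comes from an M-estimator that satisfies a sharp contamination version of John's ellipsoid theorem. For fixed $t<1$, the factor multiplying $\varepsilon$ is at least of order $d^{3/2}$, and for fixed $C$ it is at least exponential in $d$. Among affine invariant identifiers with distribution-free false positive rate $\alpha\le d/(d+1)$, the best worst-case masking breakdown point, with ties in the data allowed, tends to $\alpha/d$.

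*AMS Subject Classification:* Primary 62G35; Secondary 62H99, 52A40.

*Key words and phrases:* nonparametric; outlier identification; masking; minimax; depth functions; John ellipsoid.

## 1 Introduction

An outlier identifier should seldom flag a regular observation, and it should keep flagging extreme points when the sample is contaminated. Failure of the second requirement is *masking*. For background, see Davies and Gather [8], Becker and Gather [3], and Wang and Serfling [23].

Dang and Serfling [7] proposed *nonparametric* identifiers based on depth functions, so that contours could follow the data. They found that the halfspace identifier obtains a low false positive rate only by giving up most of its masking robustness. The Mahalanobis distance and projection identifiers showed no such conflict. However, their thresholds were calibrated at a normal model, and their robustness was measured by a breakdown point, which does not say how extreme a masked point can be. Two questions remain. What trade-off is forced on *every* identifier when no model is assumed? And what can be gained from nonelliptical contours?

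Here we treat both as minimax questions. We require that points of projection outlyingness at least $C$, measured by the midrange and half-range of the clean sample, stay flagged when a fraction $\varepsilon$ of the data is replaced. For $C^2>d+1$, we show that in large samples this can be done, for all distributions, with false positive rate at most

$$\alpha=\frac{(d+1)(C^2-1)}{C^2-d-1}\;\varepsilon. \tag{1}$$

Suppose that this value is below 1. Then no identifier does better for two infinite families of pairs $(d,C)$. No identifier gains more than a factor $1+o(1)$ when $d\to\infty$ and $C=t\sqrt d$ with $t>1$ fixed. These lower bounds assume no invariance, convexity, or computability.

The rate (1) is achieved by a single ellipsoid, which depends on $\alpha$ but not on $\varepsilon$ or $C$. So in these cases nonelliptical contours bring no minimax gain. They become necessary for $C<\sqrt d$. But for $C=t\sqrt d$ with $t<1$ fixed, every identifier pays a factor at least of order $d^{3/2}$, instead of order $d$.

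The main tool is geometric. John [16] showed that a symmetric convex body in $\mathbb R^D$ contains its smallest enclosing ellipsoid shrunk by $\sqrt D$. We construct an ellipsoid that omits at most $\nu D$ of $N$ given points and has the following property for every $k<\nu$. After shrinking by $\sqrt{(\nu D-k)/(\nu-k)}$, it lies in the symmetric convex hull of *every* subset of $N-k$ of the points.

Several earlier works are close to ours. Becker and Gather [4] compare particular rules by their largest nonidentifiable outlier at the normal model. Chen and Cherapanamjeri [5] obtain nearly matching rates for affine equivariant *mean estimation* assuming only a finite covariance matrix. They find a barrier at contamination of order $1/d$, as occurs for M-estimators (Maronna [19]) and for efficient subspace recovery (Hardt and Moitra [15]). Dunagan and Vempala [12] remove outliers from arbitrary distributions, with bounds depending on the bit length of the data. Gao, Shan, Srinivas and Vijayaraghavan [14] find confidence ellipsoids of small volume, with bounds depending on a condition number. Our bounds involve neither quantity. The multiplier in (1) is the relative bound for equiangular lines (Lemmens and Seidel [18]), equivalently the bound of Welch [24], and such line systems supply our least favorable distributions.

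Section 2 introduces the outlyingness functions we use. Section 3 formulates the problem, constructs the ellipsoid, and proves the minimax results. Section 4 gives a polynomial-time version of the identifier.

## 2 Trimmed range outlyingness functions

For a data set $\mathbb X_N=(X_1,\dots,X_N)$ in $\mathbb R^d$ and an integer $0\le k<N$, put

$$O_k(x,\mathbb X_N)=\sup\{|f(x)|: f \text{ affine},\ |f(X_i)|\le 1 \text{ for all but at most } k \text{ indices } i\}.$$

This function is affine invariant and takes values in $[1,\infty]$. It is the largest value of finitely many linear programs, so the supremum is attained when finite.

Let $K$ be the convex hull of the data. Then $O_0=1$ on $K$. Outside $K$, $O_0$ is the projection outlyingness with the midrange and half-range as location and scale measures. Hence, for $C\ge1$,

$$\{x:O_0(x,\mathbb X_N)\le C\}=K+\tfrac{C-1}{2}(K-K). \tag{2}$$

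We write $\mathbb X_{N,k}$ for any data set obtained by replacing at most $k$ points of $\mathbb X_N$. The definition gives

$$O_j(x,\mathbb X_N)\le O_{j+k}(x,\mathbb X_{N,k}),\qquad j+k<N. \tag{3}$$

## 3 Minimax nonparametric outlier identification

### 3.1 The minimax problem

An *outlier identifier* is any measurable rule assigning to a sample a set $\mathrm{OR}(\mathbb X_N)\subset\mathbb R^d$ of flagged points. Its *distribution-free false positive rate* is

$$\alpha(\mathrm{OR})=\sup_F P_F\big(X_0\in \mathrm{OR}(\mathbb X_N)\big),$$

where $X_0,\dots,X_N$ are independent with distribution $F$, and $F$ ranges over all distributions on $\mathbb R^d$.

For a *radius* $C>1$, we call the identifier *$(k,C)$-protected* if, for all $\mathbb X_N$, $\mathbb X_{N,k}$ and $x$,

$$O_0(x,\mathbb X_N)\ge C\quad\Longrightarrow\quad x\in \mathrm{OR}(\mathbb X_{N,k}).$$

For example, the rule that flags all points of halfspace depth at most $k/N$ is $(k,C)$-protected for every $C>1$.

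Let $\alpha^*_N(d,C,k)$ be the infimum of $\alpha(\mathrm{OR})$ over all $(k,C)$-protected identifiers. The *cost of protection* is the false positive rate paid per unit of contamination,

$$\kappa(d,C)=\sup_{0\le k<N}\ \frac{N+1}{k+1}\,\alpha^*_N(d,C,k),$$

the supremum being over both $k$ and $N$.

### 3.2 Evaluation of the minimax false positive rate

There is a smallest protected identifier, and it is of projection type.

**Lemma 3.1** *An identifier is $(k,C)$-protected if and only if $\mathrm{OR}(\mathbb Z_N)\supset\{x:O_k(x,\mathbb Z_N)\ge C\}$ for every data set $\mathbb Z_N$. Consequently,*

$$\alpha^*_N(d,C,k)=\sup_F P_F\big(O_k(X_0,\mathbb X_N)\ge C\big).$$

PROOF. Sufficiency is (3) with $j=0$. For necessity, suppose that $|f(x)|\ge C$ and that $|f|\le1$ at all but $k$ points of $\mathbb Z_N$. Overwrite the exceptional points by copies of a nonexceptional one, and call the result $\mathbb X_N$. Then $O_0(x,\mathbb X_N)\ge C$, and $\mathbb Z_N$ has the form $\mathbb X_{N,k}$. So $x\in\mathrm{OR}(\mathbb Z_N)$. □

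Let $B$ be the set of $i\in\{0,\dots,N\}$ such that $X_i$ has $O_k$-outlyingness at least $C$ relative to the other $N$ points. By exchangeability, as for the tolerance limits of Wilks [25],

$$P_F\big(O_k(X_0,\mathbb X_N)\ge C\big)=\frac{E_F|B|}{N+1}. \tag{4}$$

Call points $x_1,\dots,x_P$ *$C$-isolated* if there are a *base point* $x_0$ and affine functions $f_1,\dots,f_P$ with

$$f_i(x_i)\ge C,\qquad |f_i(x_j)|\le1\quad(0\le j\le P,\ j\ne i). \tag{5}$$

Let $M(d,C)$ be the supremum of the possible values of $P$ in $\mathbb R^d$. It is nondecreasing in $d$ and nonincreasing in $C$.

**Lemma 3.2** *If $N\to\infty$ and $k/N\to\varepsilon\in(0,1)$, then*

$$\liminf \alpha^*_N(d,C,k)\ge\min\{1,\ M(d,C)\,\varepsilon\}. \tag{6}$$

*Moreover, $M(d,C)\le\kappa(d,C)\le 2M(d,C)+2$.*

PROOF. Given (5), take $p<\min\{\varepsilon,1/P\}$. Let $F$ put mass $p$ at each of $x_1,\dots,x_P$ and the remaining mass at $x_0$. With probability tending to 1, each $x_i$ with $i\ge1$ occurs at most $k$ times in $\mathbb X_N$. Then $O_k(x_i,\mathbb X_N)\ge C$ for all $i\ge1$. By Lemma 3.1, $\liminf\alpha_N^*\ge Pp$. This gives (6), and taking $\varepsilon$ small gives $\kappa\ge M$.

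For the upper bound, choose for each $i\in B$ an affine $f_i$ with $f_i(X_i)\ge C$ and with $|f_i(X_j)|>1$ for at most $k$ indices $j\neq i$. Join distinct $i,j\in B$ if $|f_i(X_j)|>1$ or $|f_j(X_i)|>1$. Every subgraph has average degree at most $2k$, so the graph can be colored with $2k+1$ colors. Each color class satisfies (5), with one of its members as base point. Hence $|B|\le(2k+1)(M+1)$, and (4) applies. □

**Remark 3.1** The bound (6) does not depend on ties. Replace $M(d,C)$ by $M(d,C')$ for any $C'>C$. Then (6) remains true when only absolutely continuous $F$ are considered and protection is required only at clean samples in general position. Indeed, after rescaling the $f_i$, the inequalities (5) hold throughout small balls around the points. Spread each atom uniformly over its ball. In the proof of Lemma 3.1, move the exceptional observations to generic positions in the ball around $x_0$. □

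### 3.3 A robust Löwner–John ellipsoid

Let $y_1,\dots,y_N\in\mathbb R^D$ be arbitrary. Call $\nu>0$ *admissible* if none of $\nu,2\nu,\dots,D\nu$ is an integer. First choose a linear subspace $L$ minimizing

$$h(L)=\#\{i:y_i\notin L\}+\nu\dim L .$$

Then choose a positive definite quadratic form $A$ on $L$ minimizing

$$\Psi(A)=\sum_{i:\,y_i\in L}\log_+A(y_i)-\nu\log\det A, \tag{7}$$

where $\log_+s=\log\max\{1,s\}$. The determinant may be taken in any basis of $L$. Put

$$\mathcal E_\nu=\{y\in L:A(y)\le1\},$$

with $\mathcal E_\nu=\{0\}$ if $L=\{0\}$.

Points inside the ellipsoid incur no loss in (7), as in the Löwner–John problem. Points outside incur the logarithmic loss underlying the M-estimator of Tyler [21].

**Theorem 3.1** *For admissible $\nu$, the pair $(L,A)$ exists and is unique. Thus $\mathcal E_\nu$ is linearly equivariant and does not depend on the order of the points. Further:*

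*(i) At most $\nu D$ of the $y_i$ lie outside $\mathcal E_\nu$.*

*(ii) Let $0\le k<\nu$, and let $f$ be a linear function with $|f(y_i)|\le1$ for all but at most $k$ indices. Then*

$$\sup_{y\in\mathcal E_\nu}f(y)^2\le\frac{\nu D-k}{\nu-k}.$$

**Remark 3.2** By duality, (ii) is the inclusion stated in Section 1. For $\nu<1/D$ and $k=0$, the theorem is John's theorem for symmetric polytopes. □

PROOF OF THEOREM 3.1. *The subspace.* The function $h$ takes finitely many values, so it has a minimizer. Also,

$$h(L\cap L')+h(L+L')\le h(L)+h(L').$$

So if $L$ and $L'$ are minimizers, then so is $L\cap L'$. By admissibility, all minimizers have the same dimension, and therefore $L=L'$. Write $n=\dim L$. By uniqueness, every proper subspace $V$ of $L$ satisfies

$$\#\{i:y_i\in L\setminus V\}>\nu(n-\dim V). \tag{8}$$

If $n=0$, then (i) follows from $h(L)\le h(\mathbb R^D)=\nu D$, and (ii) is trivial. Assume $n\ge1$ and identify $L$ with $\mathbb R^n$.

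*Existence.* Consider a sequence of forms $A$ leaving every compact subset of the positive definite cone. Denote their eigenvalues by $e^{s_1}\ge\dots\ge e^{s_n}$. Along a subsequence, the orthonormal eigenbases converge. Let $n_l$ count the $y_i\in L$ whose first nonzero coordinate in the limiting basis is the $l$th. Each such point has $\log_+A(y_i)\ge s_l^+-O(1)$. Thus

$$\Psi(A)\ge\sum_l(n_l-\nu)s_l^++\nu\sum_l s_l^--O(1).$$

By (8), all partial sums $n_1+\dots+n_l-\nu l$ are at least some $\delta>0$. Summation by parts gives

$$\Psi(A)\ge\delta s_1^++\nu s_n^--O(1)\to\infty .$$

So the sublevel sets of $\Psi$ are compact, and the minimum is attained.

*Uniqueness.* Suppose there are two minimizers. In a suitable basis they are $A_0$ and $A_1$, where $A_\tau=\operatorname{diag}(e^{\tau s_l})$ and some $s_l\ne0$. For nonzero $y_i\in L$, put $g_i(\tau)=\log A_\tau(y_i)$. This function is affine with slope $s$ if $y_i$ lies in the eigenspace of $A_1$ for $e^s$. If $y_i$ lies in no eigenspace, it is strictly convex.

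The function $\Psi(A_\tau)$ is convex and minimal at $\tau=0$ and $\tau=1$, so it is constant on $[0,1]$. Since $\log\det A_\tau$ is linear, each $g_i^+$ is affine there. A strictly convex $g_i$ must therefore be nonpositive on $[0,1]$, and so has $g_i(1/2)<0$. An affine $g_i$ with nonzero slope must have $g_i(1/2)\ne0$.

Let $V$ be an eigenspace with $s\ne0$, and multiply $A_{1/2}$ on $V$ by $e^\delta$. For small $|\delta|$, this changes $\Psi$ by exactly

$$\delta\,\big(\#\{i:y_i\in V,\ A_{1/2}(y_i)>1\}-\nu\dim V\big).$$

The coefficient of $\delta$ is nonzero by admissibility, contradicting minimality.

*Proof of (i).* Let $m$ count the $y_i\in L$ with $A(y_i)>1$. For small $\delta>0$,

$$0\le\Psi(e^{-\delta}A)-\Psi(A)=\delta(\nu n-m).$$

So the number of points outside $\mathcal E_\nu$ is at most $\#\{i:y_i\notin L\}+\nu n=h(L)\le\nu D$.

*Proof of (ii).* Choose coordinates with $A(y)=\|y\|^2$. The asserted bound is at least 1, so we may assume that $\sup_{\mathcal E_\nu}|f|=1/\mu$ with $0<\mu<1$. Then $f(y)=u'y/\mu$ on $L$ for a unit vector $u$. For $0<b<\mu^{-2}$, define

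$$A^{(b)}(y)=(1-b\mu^2)\|y\|^2+b(u'y)^2 .$$

If $y_i\in L$ and $|f(y_i)|\le1$, then

$$A^{(b)}(y_i)\le(1-b\mu^2)\|y_i\|^2+b\mu^2\le\max\{1,\|y_i\|^2\},$$

so the loss of $y_i$ does not increase. The form $A^{(b)}$ has one eigenvalue $1+b(1-\mu^2)$ and $n-1$ eigenvalues $1-b\mu^2$. Hence the loss of each exceptional point increases by at most $\log(1+b(1-\mu^2))$. It follows that

$$0\le\Psi(A^{(b)})-\Psi(A)\le(k-\nu)\log\big(1+b(1-\mu^2)\big)-\nu(n-1)\log(1-b\mu^2).$$

Divide by $b$ and let $b\downarrow0$. This gives $(\nu-k)(1-\mu^2)\le\nu(n-1)\mu^2$, that is, $\mu^{-2}\le(\nu n-k)/(\nu-k)$. Since $n\le D$, the proof is complete. □

For $C^2>D$, write

$$W(D,C)=\frac{D(C^2-1)}{C^2-D}.$$

Then $W(D,C)\ge D$, and rearranging shows that

$$\nu D>kW(D,C)\quad\Longrightarrow\quad \nu>k\ \text{ and }\ \frac{\nu D-k}{\nu-k}<C^2. \tag{9}$$

**Corollary 3.1** *Let $C^2>D$. In a finite list of vectors in $\mathbb R^D$, call $y_i$ exposed if some linear $f$ has $|f(y_i)|\ge C$ and has $|f(y_j)|>1$ for at most $k$ indices $j$, including $i$. Then at most $kW(D,C)$ members of the list are exposed.*

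PROOF. Take an admissible $\nu$ with $\nu D>kW(D,C)$. By Theorem 3.1(ii) and (9), exposed points lie outside $\mathcal E_\nu$. So there are at most $\nu D$ of them. Let $\nu D$ decrease to $kW(D,C)$. □

### 3.4 Radii above $\sqrt d$: optimality of a Mahalanobis distance identifier

Following the location–scatter device of Kent and Tyler [17], apply Theorem 3.1 to $y_i=(1,X_i)$ with $D=d+1$. Define

$$\mathrm{OR}_\nu(\mathbb X_N)=\{x:(1,x)\notin\mathcal E_\nu\}.$$

This identifier is affine invariant. When $L=\mathbb R^{d+1}$, completing the square shows that it thresholds a Mahalanobis distance. Otherwise it does so within an affine subspace, and flags all points off that subspace.

**Theorem 3.2** *Let $\nu$ be admissible. The identifier $\mathrm{OR}_\nu$ flags at most $\nu(d+1)$ points of any sample. It is $(k,C)$-protected for all $k$ and $C$ with $C^2>d+1$ and $kW(d+1,C)<\nu(d+1)$. With $c$ an absolute constant,*

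$$\alpha(\mathrm{OR}_\nu)\le\frac{\nu(d+1)}N+\frac{c(d+1)}{\sqrt N}.$$

**Theorem 3.3** *Let $C^2>d+1$, and write $W=W(d+1,C)$.*

*(i) For all $0\le k<N$,*

$$\alpha_N^*(d,C,k)\le W\,\frac{k+1}{N+1}.$$

*(ii) We have $M(d,C)=\kappa(d,C)=W$ in each of the following cases:*

- *$d$ is even and $C=d+1$, where $W=d+2$;*
- *$d=s(s+1)/2-1$ and $C=s+1$ with $s\in\{2,4,8,\dots\}$, where $W=s^2$.*

*In these cases, $\alpha_N^*(d,C,k)\to\min\{1,W\varepsilon\}$ as $N\to\infty$ with $k/N\to\varepsilon\in(0,1)$.*

*(iii) For fixed $t>1$ and $C=t\sqrt d$, as $d\to\infty$,*

$$M(d,C)\sim\kappa(d,C)\sim W\sim\frac{t^2}{t^2-1}\,d .$$

**Remark 3.3** (a) Let $k/N\to\varepsilon$, and take $\nu(d+1)$ just above $kW$. The limiting false positive rate of $\mathrm{OR}_\nu$ is then at most $\min\{1,W\varepsilon\}$. By (6), this is the minimax value in case (ii). In case (iii) it is within a factor $1+o(1)$ of the minimax value, uniformly in $\varepsilon$.

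(b) The guarantee does not depend on the extremes of the clean sample. By (3) and Theorem 3.1, any $x$ left unflagged after $k$ replacements satisfies

$$O_j(x,\mathbb X_N)^2\le\frac{\nu(d+1)-k-j}{\nu-k-j},\qquad k+j<\min\{\nu,N\}.$$

So the range may be trimmed by $j$ observations in each projection. □

PROOF OF THEOREM 3.2. The first two assertions follow from Theorem 3.1, (3) and (9), since affine functions of $x$ are linear functions of $(1,x)$.

The sets $\{x:q(x)\le0\}$, with $q$ a polynomial of degree at most two, have VC dimension at most $(d+1)^2$. On any finite set, an ellipsoid lying in an affine subspace agrees with one of these sets. So the class of all ellipsoids, flat or not, obeys the same bound. For a class of VC dimension $v$, the expected largest difference between empirical and true probabilities is at most $c\sqrt{v/N}$ (Vershynin [22], Section 8.3). Combining this with the first assertion gives the last. □

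The lower bounds come from matrices of low rank.

**Lemma 3.3** *Let $G$ be a $P\times P$ matrix of rank $D$, with diagonal entries $C$ and all other entries in $[-1,1]$. Then $M(D,C)\ge P$. If $G$ is also symmetric, with all row sums equal to some $\rho\in(0,P]$, then $M(D-1,C)\ge P$.*

PROOF. Take the columns of $G$ as the points, the coordinate functions as the $f_i$, and $0$ as base point. In the second case, the columns lie in an affine space of dimension $D-1$, cut out of the column space by the condition that the coordinates sum to $\rho$. Their average has all coordinates equal to $\rho/P\in(0,1]$, and serves as base point. □

The next construction adapts the Hadamard blocks in the Steiner frames of Fickus, Mixon and Tremain [13]. It uses the following case of a theorem of Wilson [26]. If a graph $\Gamma$ has $e$ edges and is regular of degree $\Delta\ge1$, then the edges of the complete graph $K_v$ can be partitioned into copies of $\Gamma$ for all large $v$ with $\Delta\mid v-1$ and $e\mid v(v-1)/2$.

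**Lemma 3.4** *For $t>1$, $\liminf_{d\to\infty}M(d,t\sqrt d)/d\ge t^2/(t^2-1)$.*

PROOF. Fix integers $1\le p<n$ with $n/p<t^2/(t^2-1)$, or equivalently $n/(n-p)>t^2$.

*A small matrix.* Let $\partial$ be the simplicial boundary operator on subsets of $\{1,\dots,n\}$, with the empty set included. It satisfies $\partial^2=0$ and $\partial'\partial+\partial\partial'=nI$. Let $Q$ be $\partial'\partial$ restricted to the $b=\binom np$ subsets of size $p$. Then $Q^2=nQ$, and the diagonal entries of $Q$ equal $p$. An off-diagonal entry is $\pm1$ if the two subsets share $p-1$ elements, and is 0 otherwise. The nonzero off-diagonal entries define a graph $\Gamma$ on $b$ vertices, regular of degree $\Delta=p(n-p)$.

*Assembling copies.* Let $r$ be a large multiple of $4b$ such that $r-1$ is prime. Paley's construction gives a Hadamard matrix $H$ of order $r$. Put $v=\Delta r+1$. Wilson's conditions hold because $e=b\Delta/2$ and $b\mid r$. Partition $K_v$ into copies of $\Gamma$. Each vertex lies in exactly $r$ copies.

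Let $\widetilde Q$ be the direct sum of one matrix $Q$ for each copy. It is indexed by the $P=vr$ pairs consisting of a vertex and a copy containing that vertex. Since $\widetilde Q^2=n\widetilde Q$ and $\operatorname{tr}\widetilde Q=pP$, its rank is $d_r=pP/n$.

Group the indices by vertex. The diagonal blocks are $pI_r$. Each off-diagonal block has exactly one nonzero entry, equal to $\pm1$, because each edge of $K_v$ lies in exactly one copy. Therefore

$$G=(I_v\otimes H)\,\widetilde Q\,(I_v\otimes H)'$$

has rank $d_r$, diagonal entries $pr$, and all other entries in $\{0,\pm1\}$. Lemma 3.3 gives $M(d_r,pr)\ge(n/p)\,d_r$.

*All dimensions.* As $r\to\infty$, we have $(pr)^2/d_r\to n/(n-p)>t^2$. By the prime number theorem for arithmetic progressions, consecutive permitted values of $r$ have ratio tending to 1. Given a large $d$, choose the largest $d_r\le d$. Then $d_r\sim d$ and $pr\ge t\sqrt d$. So $M(d,t\sqrt d)\ge(n/p-o(1))\,d$. Finally, let $n/p$ increase to $t^2/(t^2-1)$. □

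PROOF OF THEOREM 3.3. (i) Apply Corollary 3.1 to $(1,X_0),\dots,(1,X_N)$, with $k+1$ in place of $k$. This gives $|B|\le(k+1)W$. Now use (4) and Lemma 3.1.

(ii) By (i) and Lemma 3.2, it suffices to show that $M\ge W$. We apply the second part of Lemma 3.3 to two classical equiangular systems.

For even $d$, let $\sigma\in\{\pm1\}^{d+2}$ have sum zero, and put $G=(d+2)I-\sigma\sigma'$. This matrix has rank $d+1$, diagonal entries $d+1$, and row sums $d+2$.

For $s=2^m$, let $H_4=J-2\Pi$. Here $J$ is the $4\times4$ matrix of ones, and $\Pi$ is the permutation matrix of $(12)(34)$. Then $H=H_4^{\otimes m}$ is a symmetric $\pm1$ matrix of order $s^2$, with unit diagonal, row sums $s$, and $H^2=s^2I$. Its trace shows that the eigenvalue $s$ has multiplicity $s(s+1)/2$. So $G=H+sI$ has rank $d+1$, diagonal entries $s+1$, and row sums $2s\le s^2$.

In both cases, direct substitution shows that $W$ equals the order of $G$.

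(iii) We have $M\le\kappa\le W\sim dt^2/(t^2-1)$. Now apply Lemma 3.4. □

### 3.5 Radii below $\sqrt d$: the cost of following the shape

For $C<\sqrt d$, a protected identifier with an ellipsoidal nonoutlier region has false positive rate at least $1/(2d)-o(1)$ as $N\to\infty$, however small $k$ is. To see this, let $F$ be uniform on the vertices $\pm e_1,\dots,\pm e_d$ of the cross-polytope $K$. With probability tending to 1 the sample has convex hull $K$. By (2), the nonoutlier region then lies in $CK$. Since $K$ is at Banach–Mazur distance $\sqrt d$ from the ball, such an ellipsoid must miss a vertex.

Other contours can give protection at these radii, but at a higher cost.

**Theorem 3.4** *(i) For fixed $0<t<1$, as $d\to\infty$,*

$$\kappa(d,t\sqrt d)\ge M(d,t\sqrt d)\ge(1-o(1))\,d^{\lceil 2/t\rceil/2}.$$

*(ii) For all $C>1$, $\kappa(d,C)\ge M(d,C)\ge\lfloor\exp(d/(4C^2))\rfloor$.*

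*(iii) For $C^2\ge4e$, $\kappa(d,C)\le C^{2m}$, where $m=\lceil4ed/C^2\rceil$.*

*(iv) For fixed $d\ge2$, as $C\downarrow1$, both $M(d,C)$ and $\kappa(d,C)$ are of exact order $(C-1)^{-(d-1)/2}$.*

**Remark 3.4** (a) For a sequence of radii $C_d$, parts (i) and (iii) show that the cost is bounded by a power of $d$ if and only if $\liminf C_d/\sqrt d>0$.

(b) The proof uses known devices: polynomial graphs as in DeVore [9], powers of linear forms as in Alon [1] and Barvinok [2], and the boundary packing of Dudley [11]. □

PROOF OF THEOREM 3.4. (i) Put $j=\lceil2/t\rceil-1$, so that $j<2/t$. Let $q$ be the largest prime not exceeding $\sqrt d$, so that $q\sim\sqrt d$. For each polynomial $g$ of degree at most $j$ over $\mathbb F_q$, let $x_g\in\mathbb R^{q^2}$ be the indicator of its graph. Distinct graphs share at most $j$ points. Hence the functions $f_g(x)=2x_g'x/j-1$ show that these $q^{j+1}$ points are $(2q/j-1)$-isolated, with base point 0. For large $d$, we have $2q/j-1\ge t\sqrt d$.

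(ii) Draw $P=\lfloor\exp(d/(4C^2))\rfloor$ independent uniform vectors from $\{\pm1\}^d$. By Hoeffding's inequality, the probability that some pair has $|x_i'x_j|>d/C$ is at most $P(P-1)\exp(-d/(2C^2))<1$. For an outcome with no such pair, use $f_i(x)=Cx_i'x/d$ and base point 0.

(iii) Let $y(x)$ list the monomials in $x$ of degree at most $m$. Their number is

$$D=\binom{d+m}{m}\le\big(e(1+d/m)\big)^m\le(C^2/2)^m\le C^{2m}/2 .$$

If $f$ is affine, then $f^m$ is a linear function of $y(x)$. Apply Corollary 3.1 to $y(X_0),\dots,y(X_N)$, with $C^m$ and $k+1$ in place of $C$ and $k$. This gives

$$|B|\le(k+1)W(D,C^m)\le2(k+1)D\le(k+1)C^{2m},$$

and (4) applies.

(iv) By Lemma 3.2, it suffices to treat $M$. Put $\theta=(C-1)/(C+1)$, and assume $\theta<1/4$. Below, $c_d$ denotes positive constants depending only on $d$.

The unit sphere contains at least $c_d\theta^{-(d-1)/2}$ points at mutual distance at least $2\sqrt\theta$. They satisfy (5) with $f_i(x)=(x_i'x+\theta)/(1-\theta)$ and $x_0=0$.

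Conversely, assume (5), and let $K$ be the convex hull of $x_0,\dots,x_P$. We may suppose that $K$ has dimension $d$, since a lower dimension gives a smaller bound. By John's theorem, we may also suppose that $U\subset K\subset dU$, where $U$ is the unit ball.

Write the gradient of $f_i$ as $a_iu_i$, with $a_i>0$ and $\|u_i\|=1$. Since $f_i$ maps $K$ into $[-1,f_i(x_i)]$, we have $2a_i\le f_i(x_i)+1$. Hence $u_i'(x_i-x_j)\ge2\theta$ for $j\ne i$. The points $z_i=x_i+u_i$ thus lie on the boundary of $K+U$, and

$$\|z_i-z_j\|^2\ge4(u_i-u_j)'(x_i-x_j)\ge16\theta .$$

The open balls of radius $\delta=2\sqrt\theta$ around the $z_i$ are disjoint. They lie in $(1+\delta)(K+U)$ and outside $(1-\delta)(K+U)$. This shell has volume at most $c_d\delta$, so $P\le c_d\delta^{1-d}$. □

### 3.6 The distribution-free masking breakdown point

We use the breakdown criterion of [7, Theorem 3.1]. The *masking breakdown point* $\varepsilon_M(\mathbb X_N)$ is the least $k/N$ for which the union of the nonoutlier regions, over all $\mathbb X_{N,k}$, is unbounded. The infima below are over all samples, including those with ties.

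**Theorem 3.5** *Let $0<\alpha\le d/(d+1)$. Every sequence of affine invariant identifiers with $\limsup_N\alpha(\mathrm{OR})\le\alpha$ satisfies*

$$\limsup_{N\to\infty}\ \inf_{\mathbb X_N}\varepsilon_M(\mathbb X_N)\le\alpha/d .$$

*For some such sequence, $\inf_{\mathbb X_N}\varepsilon_M(\mathbb X_N)\to\alpha/d$.*

PROOF. Take $\alpha/d<p<\varepsilon<1/d$. Let $F$ put mass $p$ at each of $e_1,\dots,e_d$ and the remaining mass at 0. With probability tending to 1, each $e_i$ occurs at most $\varepsilon N$ times. Since $dp>\alpha$, for large $N$ there is such a sample at which some $e_i$ is not flagged. Multiplying the $i$th coordinate by $T$ changes at most $\varepsilon N$ observations. By invariance, $Te_i$ is not flagged at the new sample. Letting $T\to\infty$ gives $\varepsilon_M\le\varepsilon$, which proves the upper bound.

For attainment, let $m$ be the halfspace median. It is affine equivariant and has depth at least $1/(d+1)$ (see Donoho and Gasko [10]). Apply Theorem 3.1 to $y_i=X_i-m$, with $D=d$ and with admissible $\nu\le\alpha N/d$ such that $\nu/N\to\alpha/d$. Flag the points outside $m+\mathcal E_\nu$. As in Theorem 3.2, the false positive rate is at most $\alpha+o(1)$.

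Suppose that $k<\nu$ points are replaced. Since $k<N/(d+1)$, the new median $m$ lies in the convex hull of the retained points. These points are therefore within $\operatorname{diam}\mathbb X_N$ of $m$. By Theorem 3.1(ii), every unflagged $x$ satisfies

$$\|x-m\|\le\sqrt{\frac{\nu d-k}{\nu-k}}\ \operatorname{diam}\mathbb X_N .$$

So $\varepsilon_M(\mathbb X_N)\ge\nu/N$ at every sample. □

### 3.7 Conclusions and comments

When the false positive rate is distribution-free and protection is uniform over samples, every identifier faces a trade-off. As $d\to\infty$, the cost is as follows.

| Radius | Cost $\kappa(d,C)$ | Ellipsoidal rules |
|---|---|---|
| $C=t\sqrt d$, fixed $t>1$ | $\sim d\,t^2/(t^2-1)$ | asymptotically minimax |
| $C=t\sqrt d$, fixed $t<1$ | between $(1-o(1))d^{\lceil2/t\rceil/2}$ and $d^{\lceil4e/t^2\rceil}$ | infinite cost |
| fixed $C$ with $C^2\ge4e$ | $\exp(\Theta(d))$ | infinite cost |

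The halfspace identifier corresponds to $C\downarrow1$, where the cost is infinite for $d\ge2$. Any rule that confines masked points to the clean convex hull has the same defect.

These results are consistent with the masking breakdown points near $1/2$ in [7]. Those use a model-based threshold and samples in general position, and they allow the size of a masked outlier to depend on the sample.

We have not found the exact cost for all pairs $(d,C)$, nor its exact order for $t\le1$. By Lemma 3.2, the latter is a question about the rank of perturbed identity matrices, of the kind studied by Alon [1].

## 4 Computation

### 4.1 A polynomial-time identifier

Nearly the same guarantee can be obtained without minimizing (7), by a fractional form of ellipsoidal trimming (Titterington [20]). The idea of deleting points according to their John weights is used, with random deletion, in [14].

We need the following result of Cohen, Cousins, Lee and Yang [6]. Given $0<\eta\le1$ and at most $N$ vectors spanning $\mathbb R^n$, their iteration returns weights $w_i\ge0$ with

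$$\sum_iw_i=n,\qquad q(y_i)\le1+\eta\ \text{ for all } i,\qquad\text{where } q(y)=y'\Big(\sum_jw_jy_jy_j'\Big)^{-1}y. \tag{10}$$

It uses $O(\eta^{-1}Nn^2\log N)$ arithmetic operations. It starts from equal weights and uses only leverage scores, so the weights do not depend on the coordinates or on the order of the points.

Let $y_i=(1,X_i)$, $D=d+1$, and $0<\nu D<N$. Give each point capacity 1, and call it *active* while its capacity is positive. Round $r$ has three steps.

1. Compute weights $w_{ri}$ and a form $q_r$ satisfying (10) for the active points, within their span. Inactive points get weight 0.
2. Choose the largest $\tau_r$ such that $\tau_1+\dots+\tau_r\le\nu$ and no $\tau_rw_{ri}$ exceeds the remaining capacity of point $i$.
3. Subtract $\tau_rw_{ri}$ from the capacity of each point $i$.

Stop when $\sum_r\tau_r=\nu$. With $L$ the span used in the last round, put

$$\widehat{\mathcal E}=\Big\{y\in L:\ \nu^{-1}\sum_r\tau_rq_r(y)\le1+\eta\Big\},$$

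and flag $x$ when $(1,x)\notin\widehat{\mathcal E}$.

**Theorem 4.1** *This identifier is affine invariant and is computed in $O(\eta^{-1}N^2d^2\log N)$ arithmetic operations and comparisons. It flags at most $\nu D$ sample points and obeys the false positive bound of Theorem 3.2. If $(1+\eta)k<\nu$, then every $x$ left unflagged after $k$ replacements satisfies*

$$O_0(x,\mathbb X_N)^2\le\frac{(1+\eta)\,\nu D}{\nu-(1+\eta)k}.$$

PROOF. The total capacity used is at most $\nu D<N$. So at most $\nu D$ points become inactive, and some point always remains active. Every round except possibly the last makes a point inactive, which gives the operation count. Points that stay active belong to $\widehat{\mathcal E}$. The false positive bound then follows as before. Invariance follows from that of the weights.

Let $f$ be linear, with $|f(y_i)|\le1$ except on a set $S$ of at most $k$ indices. Put

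$$\beta_r=\sum_{i\in S}w_{ri},\qquad h_r=\sum_iw_{ri}f(y_i)^2 .$$

By the Cauchy–Schwarz inequality, $f(y)^2\le h_rq_r(y)$ on the span of round $r$. Applying this to the active points of $S$ gives $h_r\le D+(1+\eta)\beta_rh_r$. Hence, for $y\in L$,

$$f(y)^2\big(1-(1+\eta)\beta_r\big)\le D\,q_r(y),$$

the inequality being trivial when the bracket is negative. Average with weights $\tau_r/\nu$, and use the capacity bound $\sum_r\tau_r\beta_r\le k$. For $y\in\widehat{\mathcal E}$, this gives

$$f(y)^2\big(1-(1+\eta)k/\nu\big)\le(1+\eta)D .$$

The assertion follows from (3). □

### 4.2 Practical recommendations

To use the method, choose the fraction $\alpha$ of the sample that may be flagged, and take $\nu$ equal to, or just below, $\alpha N/(d+1)$. No reference distribution is needed. In the plane, with $\alpha=0.05$, the identifier $\mathrm{OR}_\nu$ protects at radius 3 against any contamination below $1.25\%$. In dimension 9, it protects at radius 5 against any contamination below $0.3125\%$. By Theorem 3.3(ii), no distribution-free identifier improves either figure in large samples. With $\eta\to0$, the identifier of Theorem 4.1 also achieves the constant in Theorem 3.3(iii). Protection against heavier contamination requires a higher false positive rate, a larger radius, or assumptions on the data.
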